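# A short proof of corrected privacy guarantees for local quantum noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Local noise can make a quantum measurement differentially private. The main theorem of Angrisani, Doosti and Kashefi gives two privacy bounds that depend on the number $k$ of qubits on which neighbouring inputs differ, rather than on the total number $n$. We show that both bounds are false as printed, so the theorem cannot be proved at its stated strength. We then prove a corrected theorem from one inequality between three probabilities. It is independent of $n$, allows the same noise channels, extends to all observables, and gives both printed formulas under amended hypotheses. Finally, we determine the optimal guarantee for observables measured qubit by qubit.

## 1 Introduction

Differential privacy [1] asks that neighbouring inputs produce similar output distributions. For quantum inputs, neighbours have been defined by small trace distance [2] and by a change to a single register [3]. Under the first definition, Hirche, Rouzé and Stilck França [4] analysed local depolarising noise of strength $p$. Their guarantee is governed by $(p/2)^n$, and so deteriorates quickly with the size of the system.

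Angrisani, Doosti and Kashefi [5] combined the two definitions. Given a family $\Xi$ of subsets of $[n]$ and $0<\tau\le1$, two $n$-qubit states are *$(\Xi,\tau)$-neighbouring* if, for some $I\in\Xi$,

$$
\operatorname{Tr}_I\rho=\operatorname{Tr}_I\sigma
\qquad\text{and}\qquad
\tfrac12\|\rho-\sigma\|_1\le\tau. \tag{1}
$$

The exponential improvement announced in their abstract is Theorem 6.1 of [5], which replaces $n$ by $k=\max_{I\in\Xi}|I|$.

### 1.1 Motivation: the original statement and its proof

Let $\mathcal N(\cdot)=p\mathbb 1/2+(1-p)\mathcal M(\cdot)$, where $\mathcal M$ is any single-qubit channel. We assume $0\le p<1$, since the output is constant when $p=1$. For $\varepsilon\ge0$, put

$$
q=p^k,\qquad s=e^\varepsilon-1,\qquad \gamma=1+\frac{s}{1-q},\qquad \beta=\frac{e^\varepsilon}{\gamma},
$$

and write $[a]_+=\max\{0,a\}$. The theorem concerns a weighted sum $O$ of commuting Pauli operators. It asserts that measuring $O$ after $\mathcal N^{\otimes n}$ is $(\varepsilon,\delta)$-differentially private with

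$$
\delta\le\Big[(1-q)\tau-\frac{sq}{2^k}\Big]_+. \tag{A}
$$

If the hockey-stick divergence $E_\gamma(\rho\|\mathbb 1/2^n)$ is at most $\eta$, it also asserts that

$$
\delta\le(1-q)(1-\beta)\eta+(1-q)\beta\tau. \tag{B}
$$

The statement in [5] has $1-p$ in the definition of $\gamma$. We use $1-p^k$, as in Corollary 5.2 of [5], from which it is derived. All three of our counterexamples have $k=1$, where the two readings agree.

The original argument passes from the advanced joint convexity of $E_\gamma$ (Lemma B.2) through Lemma 5.1, Theorems 5.1 and 5.2, and Corollary 5.2. It then conditions on the outcomes outside $I$ and applies convexity and stability of $E_\gamma$. Two steps in this last stage fail. Conditioning on an outcome is not a channel, and it can increase both the trace distance and $E_\gamma$. Moreover, commuting Pauli operators cannot always be measured one qubit at a time.

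### 1.2 Overview of main results

- **A corrected theorem with a short proof.** Theorem 3.1 follows from one scalar inequality. It uses none of the intermediate results above, and no convexity or stability property of a divergence.
- **Recovery of the printed formulas.** We obtain (A) under the two assumptions used implicitly in [5]. We obtain (B) for all observables, with $\eta$ measuring how far the changed qubits are from being maximally mixed and independent of the others. We also give bounds that need no additional assumption.
- **Counterexamples and optimality.** Bound (A) fails for two independent reasons, and (B) fails even for depolarising noise. For observables measured qubit by qubit, we find the exact worst-case value of $\delta$.

Several ingredients come from earlier work. Separating the event that the noise erases its input is Doeblin's method, used for privacy in [4, 5, 7]. George, Hirche, Nuradha and Wilde [8, Proposition 31] apply it to states with equal marginals, discarding the negative term that we keep. Our derivation of (B) is a scalar form of the computation behind advanced joint convexity [5, 6].

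The closest recent work is that of Guan and Qin [9]. For product qubit channels and one changed qubit, they show that restricted observers see exactly the single-qubit privacy profile, while entangled measurements can exceed it. Like [5], they split an event according to the outcomes on the unchanged qubits, as we do in one case of our proof. Li, Guan and Ying [10] study pure privacy for states with equal marginals under arbitrary joint measurements, including for depolarising noise. We are not aware of an earlier correction of (A) or (B).

### 1.3 Organisation of the paper

Section 2 fixes the notation. Section 3 contains the theorem, its complete proof and its consequences. Section 4 gives the counterexamples and the optimal guarantee.

## 2 Background

### 2.1 Notation

We write $X^+$ for the positive part of a Hermitian operator, and $E_\gamma(\xi\|\xi')=\operatorname{Tr}(\xi-\gamma\xi')^+$. On states, $E_1$ is the trace distance. The single-qubit depolarising channel is $\mathcal D(X)=p\operatorname{Tr}(X)\mathbb 1/2+(1-p)X$, so that $\mathcal N=\mathcal D\circ\mathcal M$.

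We need two standard facts. First, a channel $\mathcal C$ satisfies $\mathcal C(X)\le\mathcal C(X^+)$, and hence

$$
\operatorname{Tr}[T\mathcal C(X)]\le\operatorname{Tr}X^+\qquad\text{for }0\le T\le\mathbb 1. \tag{2}
$$

Second, if $d=2^{|I|}$ and $U$ ranges over the $d^2$ Pauli strings on $I$, then

$$
\frac{\mathbb 1_I}{d}\otimes\operatorname{Tr}_I\xi=\frac1{d^2}\sum_U U\xi U\ \ge\ \frac{\xi}{d^2}\qquad\text{for }\xi\ge0. \tag{3}
$$

The equality holds because each non-identity string on $I$ anticommutes with exactly half of the strings $U$. The inequality keeps only the term $U=\mathbb 1$.

### 2.2 Private measurements and conditional states

For an observable $O$ and two inputs $\rho,\sigma$, let

$$
\delta(\rho,\sigma)=\max_T\operatorname{Tr}\big[T\,\mathcal N^{\otimes n}(\rho-e^\varepsilon\sigma)\big],
$$

where $T$ ranges over the spectral projectors of $O$, including $0$. The noisy measurement is *$(\varepsilon,\delta)$-differentially private* (DP) if $\delta(\rho,\sigma)\le\delta$ for all neighbours.

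We call $O$ *qubit-wise* if it is diagonal in a tensor product of single-qubit bases. More generally, $O$ is *block diagonal* with respect to $I$ if

$$
O=\sum_z O_z\otimes|z\rangle\langle z|
$$

for an orthonormal basis $\{|z\rangle\}$ of the qubits in $I^c$. In this case, define the outcome probabilities $\mu_z$ and the *conditional states* $\rho_z$ on $I$ by

$$
\mu_z\rho_z=\langle z|\,(\mathrm{id}_I\otimes\mathcal N^{\otimes I^c})(\rho)\,|z\rangle .
$$

Define $\sigma_z$ in the same way. By (1), the probabilities $\mu_z$ are the same for both inputs. We omit outcomes with $\mu_z=0$.

## 3 Privacy from local noise for $(\Xi,\tau)$-neighbouring states

With probability at least $q$, the noise erases all of $I$, and the two inputs then give the same output. Each bound below comes from estimating how often this common output passes the observer's test.

**Theorem 3.1 (Corrected guarantees for local noisy channels).** *Let $\rho,\sigma$ satisfy (1) with $|I|\le k$, and let $O$ be any observable.*

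*(i) Suppose that $O$ is block diagonal and that $\frac12\|\rho_z-\sigma_z\|_1\le\kappa$ for all $z$, where $\kappa>0$. Then*

$$
\delta(\rho,\sigma)\le\tau\Big[1-q-\frac{sq}{\kappa\,2^k}\Big]_+ .
$$

*The choice $\kappa=1$ is always allowed, and $\kappa=\tau$ gives (A).*

*(ii) With no further assumption,*

$$
\delta(\rho,\sigma)\le\tau\Big[1-q-\frac{sq}{4^k}\Big]_+ .
$$

*(iii) Let $\tilde\rho=\mathcal M^{\otimes n}(\rho)$. If $E_\gamma\big(\tilde\rho\,\big\|\,2^{-|I|}\mathbb 1_I\otimes\operatorname{Tr}_I\tilde\rho\big)\le\eta$, then (B) holds:*

$$
\delta(\rho,\sigma)\le(1-q)(1-\beta)\eta+(1-q)\beta\tau .
$$

*Proof.* Absorbing $\mathcal M^{\otimes n}$ into the inputs preserves (1) and applies $\mathcal M^{\otimes I}$ to the conditional states, which cannot increase their distance. So we may assume $\mathcal M=\mathrm{id}$.

The channel $\mathcal D^{\otimes I}$ replaces a random subset of $I$ by maximally mixed qubits. This subset is all of $I$ with probability $p^{|I|}\ge q$. Separating off weight $q$ of that event gives

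$$
\mathcal D^{\otimes n}(\rho)=q\omega+(1-q)\mathcal C(\rho),\qquad
\mathcal D^{\otimes n}(\sigma)=q\omega+(1-q)\mathcal C(\sigma).
$$

Here $\mathcal C=\mathcal C_I\otimes\mathcal D^{\otimes I^c}$ for a unital channel $\mathcal C_I$. With $d=2^{|I|}$, the state $\omega=d^{-1}\mathbb 1_I\otimes\mathcal D^{\otimes I^c}(\operatorname{Tr}_I\rho)$ is common to both inputs by (1).

Fix a spectral projector $T$. Let $x,y,w\ge0$ be its probabilities in $\mathcal C(\rho),\mathcal C(\sigma),\omega$. We must bound

$$
L=(1-q)(x-e^\varepsilon y)-sqw\ \le\ (1-q)(x-y)-sqw .
$$

If $x\le y$, then $L\le0$. Otherwise $0<x-y\le\tau$ by (2). Eliminating $w$ shows that, for any $\lambda>0$ and $h\ge0$,

$$
x-y\le\lambda w+h
\quad\Longrightarrow\quad
L\le\tau\Big[1-q-\frac{sq}{\lambda}\Big]_++\frac{sq}{\lambda}\,h. \tag{4}
$$

The three claims are three instances of (4).

(i) Here $T=\sum_zT_z\otimes|z\rangle\langle z|$, and each projector $T_z$ is zero or has trace at least $1$. By (2),

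$$
x-y=\sum_z\mu_z\operatorname{Tr}[T_z\mathcal C_I(\rho_z-\sigma_z)]\le\kappa\sum_z\mu_z\operatorname{Tr}T_z=\kappa dw\le\kappa2^kw .
$$

(ii) Taking $\xi=\mathcal C(\rho)$ in (3) gives $\mathcal C(\rho)\le d^2\omega$. Thus $x-y\le x\le4^kw$.

(iii) Since $\mathcal C_I$ is unital, $\omega=\mathcal C(d^{-1}\mathbb 1_I\otimes\operatorname{Tr}_I\rho)$. Thus $x-y\le x\le\gamma w+\eta$ by (2). The claim follows because $sq/\gamma=(1-q)(1-\beta)$. $\square$

If $\mathcal M$ is unital, it is enough to check the hypothesis of (iii) on $\rho$ itself. This follows from (2), since $\mathcal M^{\otimes n}$ then maps $\mathbb 1_I\otimes\operatorname{Tr}_I\rho$ to $\mathbb 1_I\otimes\operatorname{Tr}_I\tilde\rho$.

Parts (i) and (ii) immediately confirm the central message of [5], that the guarantee depends on $k$ and not on $n$.

**Corollary 3.1 (Privacy independent of $n$).** *Let $c=2$ if $O$ is qubit-wise, and $c=4$ otherwise. Measuring $O$ after $\mathcal N^{\otimes n}$ is $(\varepsilon,\delta)$-DP for $(\Xi,\tau)$-neighbouring states, with*

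$$
\delta=\tau\Big[1-p^k-(e^\varepsilon-1)\frac{p^k}{c^k}\Big]_+ .
$$

*In particular, for $p>0$ it is $(k\log(c/p),0)$-DP.*

We can also identify several settings in which the original conclusions are valid.

**Corollary 3.2 (Valid cases of the original bounds).** *Bound (A) holds in each of the following cases:*

1. *$k=n$.*
2. *$O$ is qubit-wise and $\tau=1$.*
3. *$O$ is qubit-wise and $\sigma=(\Phi\otimes\mathrm{id})(\rho)$, where the channel $\Phi$ on $I$ moves every state by at most $\tau$ in trace distance.*

*Bound (B) holds under its original hypothesis if $k=n$ and $\mathcal M$ is unital. It holds for all neighbours and all $\mathcal M$, even with $\eta=0$, if $\gamma\ge c^k$.*

*Proof.* If $k=n$, take $I=[n]$. Every observable is then block diagonal with a single block, so (i) applies with $\kappa=\tau$. For unital $\mathcal M$, the original hypothesis of (B) then implies that of (iii).

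In case 2, take $\kappa=1$. In case 3 we have $\sigma_z=\Phi(\rho_z)$, so we may take $\kappa=\tau$.

Finally, if $\gamma\ge c^k$, Corollary 3.1 gives $\delta\le\tau(1-q-sq/\gamma)=(1-q)\beta\tau$. $\square$

Case 3 covers the numerical experiment of [5], in which one rotation angle is perturbed immediately before the noise. The use of (A) there is therefore justified.

## 4 The limits of privacy from local noise

### 4.1 Counterexamples to the original bounds

In all three examples, $\Xi=\{\{1\}\}$, $\mathcal M=\mathrm{id}$, and $O$ is a weighted sum of commuting Pauli operators. On computational basis states, the noise flips each bit independently with probability $p/2$.

**Example 4.1 (Conditioning increases the trace distance).** Let $O=Z_1+Z_2$, $p=\tau=\frac12$ and $e^\varepsilon=2$, so that (A) asserts $\delta=0$. The states

$$
\rho=\tfrac12\big(|00\rangle\langle00|+|11\rangle\langle11|\big),\qquad
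\sigma=\tfrac12\big(|10\rangle\langle10|+|11\rangle\langle11|\big)
$$

satisfy (1). The outcome $O=2$ has probability $\frac12(\frac9{16}+\frac1{16})=\frac5{16}$ on input $\rho$, and $\frac12(\frac3{16}+\frac1{16})=\frac18$ on input $\sigma$. Hence $\delta(\rho,\sigma)\ge\frac1{16}$.

The next example shows that (A) can also fail when $\tau=1$. It realises the advantage of entangled measurements found in [9, 10] using commuting Pauli operators.

**Example 4.2 (Commuting is weaker than qubit-wise).** Let $O=X_1X_2X_3+Z_1Z_2+Z_2Z_3$. Its spectral projector for the eigenvalue $3$ is the GHZ state

$$
\rho=\tfrac18\big(\mathbb 1+Z_1Z_2+Z_1Z_3+Z_2Z_3+X_1X_2X_3-X_1Y_2Y_3-Y_1X_2Y_3-Y_1Y_2X_3\big).
$$

Take $\sigma=X_1\rho X_1$ and $\tau=1$. The noise multiplies a Pauli string of weight $j$ by $r^j$, where $r=1-p$. The outcome $3$ therefore has probabilities

$$
\frac{1+3r^2+4r^3}{8}\quad\text{on input }\rho,\qquad \frac{1-r^2}{8}\quad\text{on input }\sigma .
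$$

For $p=\frac13$ their ratio is $\frac{19}3$, whereas (A) asserts $\delta=0$ at $e^\varepsilon=5$.

As $p\to0$, the ratio is asymptotic to $4/p$. Taking $k$ copies and summing the observables gives $(4/p)^k$. A constant $\lambda$ in place of $4^k$ in Theorem 3.1(ii) would bound this ratio by $1+\lambda(p^{-k}-1)$. So no smaller constant independent of $p$ is possible.

**Example 4.3 (The original hypothesis of (B) is insufficient).** Fix $1<\gamma<2$ and set $s=(\gamma-1)(1-p)$. Let $G$ be the set of $n$-bit strings of weight at least $3$, with $n$ fixed so large that $|G|+1\ge2^n/\gamma$.

Let $\rho$ be the uniform mixture over $G\cup\{00\cdots0\}$, and $\sigma$ the uniform mixture over $G\cup\{10\cdots0\}$. These states satisfy (1) with $\tau=1/(|G|+1)$. Both are at most $\gamma\mathbb 1/2^n$, so (B) applies with $\eta=0$ and asserts

$$
\delta\le\tau(1-p-sp/\gamma).
$$

Take $O=2Z_1+Z_2+\dots+Z_n$. The event $O\ge n-1$ consists of the strings with first bit $0$ and weight at most $1$. Up to $O(p^2)$, it has probability $1-p/2$ starting from $00\cdots0$, probability $p/2$ from $10\cdots0$, and probability $0$ from $G$. Thus

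$$
\delta(\rho,\sigma)\ge\tau(1-p-sp/2)-O(p^2).
$$

Since $\gamma<2$ and $s\to\gamma-1>0$, this contradicts (B) for all sufficiently small $p>0$. For $k=1$ and qubit-wise observables, the threshold $\gamma\ge2$ in Corollary 3.2 is therefore exact.

### 4.2 The optimal guarantee for qubit-wise observables

We conclude with the best replacement for (A) that is valid for qubit-wise observables and all $n$. The argument uses the coupling method of [6].

Let $B_u$ be the distribution of a string $u$ after each bit is flipped independently with probability $p/2$. Put $\Delta_k=E_{e^\varepsilon}(B_{0^k}\|B_{1^k})$.

**Proposition 4.1 (Exact privacy profile).** *Fix $k,p,\tau$ and $\varepsilon$. The supremum of $\delta(\rho,\sigma)$ over all $n$, all $\mathcal M$, all qubit-wise $O$, and all pairs satisfying (1) with $|I|\le k$, equals $\tau\Delta_k$.*

*Proof.* Let $P,Q$ be the distributions obtained by measuring $\mathcal M^{\otimes n}(\rho)$ and $\mathcal M^{\otimes n}(\sigma)$ in the product basis of $O$. The output of the mechanism is a function of this string after the independent flips.

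The common part $\min(P,Q)$ makes a non-positive contribution to the difference defining $\delta(\rho,\sigma)$. The two remainders have the same mass, at most $\tau$, and the same marginal on $I^c$. They can therefore be coupled using only pairs of strings that agree outside $I$.

A pair differing in $j\le k$ positions contributes at most $\Delta_j$ per unit mass, since the other bits are independent and have the same law for both strings. Discarding bits shows that $\Delta_j\le\Delta_k$. This proves the upper bound.

For the lower bound, take $n=k+m$. Let both inputs equal $1^k1^m$ with probability $1-\tau$. With probability $\tau$, let them equal $0^k0^m$ and $1^k0^m$ respectively. The observable $\sum_i2^iZ_i$ reveals the whole noisy string. Accept if its first $k$ bits lie in a set attaining $\Delta_k$ and a majority of the remaining bits are $0$. Since $p/2<\frac12$, the resulting difference tends to $\tau\Delta_k$ as $m\to\infty$. $\square$

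Thus the worst-case value of $\delta$ is proportional to $\tau$ for every $k$, as in Corollary 3.1 and unlike in (A). Since $\Delta_1=[1-p-sp/2]_+$, the qubit-wise bound of Corollary 3.1 is exact for $k=1$.

## References

[1] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[2] L. Zhou and M. Ying. Differential privacy in quantum computation. *CSF*, 2017.

[3] S. Aaronson and G. N. Rothblum. Gentle measurement of quantum states and differential privacy. *STOC*, 2019.

[4] C. Hirche, C. Rouzé and D. Stilck França. Quantum differential privacy: An information theory perspective. arXiv:2202.10717, 2022.

[5] A. Angrisani, M. Doosti and E. Kashefi. A unifying framework for differentially private quantum algorithms. arXiv:2307.04733, version of July 2023.

[6] B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.

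[7] B. Balle, G. Barthe, M. Gaboardi and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. *NeurIPS*, 2019.

[8] I. George, C. Hirche, T. Nuradha and M. M. Wilde. Quantum Doeblin coefficients: Interpretations and applications. arXiv:2503.22823, 2025.

[9] J. Guan and Y. Qin. Parallel composition of quantum differential privacy: The role of measurement restrictions. arXiv:2612.30440, 2026.

[10] C. Li, J. Guan and M. Ying. Entanglement-assisted quantum differential privacy. arXiv:2611.25775, 2026.
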